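# A Counting Law for Optimal Mixed Strategies in Zero-Sum Differential Games with Collision Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a zero-sum differential game played in mixed strategies, the players draw their controls from the solution of a static local game. We ask how many distinct controls this solution uses when the running cost contains a collision term of width $\sigma$, as in the benchmark of Xu, Xi and He. The answer is much larger than $1/\sigma$. Consider an even Pólya frequency kernel whose Fourier transform has logarithm asymptotic to $-\lambda|k|^\beta/\beta$, with $1<\beta\le2$. If the collision term is strong enough, each player uses asymptotically $C\sigma^{-2\beta/(2\beta-1)}$ controls. We determine $C$ and the limiting distribution of these controls. Neither depends on the rest of the local payoff, which may be any polynomial in the controls. Every exponent in $[4/3,2)$ occurs, and the Gaussian kernel gives $\frac{3}{4\pi}(3\pi)^{1/3}\sigma^{-4/3}$.

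## I. Introduction

When Isaacs' condition fails in a zero-sum differential game (ZSDG), the players have to randomize. Xu, Xi and He [1] make this executable. They replace the control sets by grids, solve a local matrix game at each commitment time, sample a control, and hold it until the next time.

Their benchmark has controls $u,v\in[-1,1]$ and the collision cost $40e^{-15(u-v)^2}$. The minimizer therefore avoids the maximizer's control, while the maximizer tries to match it. The computed strategies are reported to have many modes.

### A. Motivations

How many modes are there, and where do they lie? Before discretization, the optimal strategies of such a local game have finite support. The size of the support is the number of commands that an exactly optimal controller needs, and its spacing determines which grids can resolve it.

Controls much closer than the collision width $\sigma$ have almost the same effect. This suggests about $1/\sigma$ atoms, placed according to the dynamics and the control costs. We show that both parts of this guess are wrong.

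### B. Challenges

First, the count is decided by exponentially small oscillations of the expected payoff. Approximations of the value, or weak approximations of the strategies, do not detect them.

Second, the local game has no symmetry, and its optimality conditions involve polynomials that may change sign outside the control interval. Classical moment theory does not apply directly.

Third, one of the two strategies always has one more atom than its interpolation conditions require. The position of this single surplus atom affects the leading term.

### C. Contributions

- **(Counting law)** We find the asymptotic number of atoms, with its constant, for a family of kernels that realizes all exponents in $[4/3,2)$.
- **(Universality)** We find the limiting density of the atoms. It is the same for both players and depends only on the kernel.
- **(Framework)** We compare optimal strategies with explicit combs through quadrature rules. The comparison needs neither a symmetric payoff nor the heat equation.

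Sec. II discusses earlier work, Sec. III sets up the problem, and Sec. IV states the results. Sec. V proves the main theorem in five steps, with the supporting proofs in the appendices. Sec. VI concludes.

## II. Related Works

Values of ZSDGs in mixed strategies, and approximately optimal strategies, are studied in [2], [3]. The synthesis in [1] keeps the commitment delay positive. These works do not address the size of the supports.

Static games with payoff $K(u-v)$, for an analytic Pólya frequency function $K$, are Karlin's *bell-shaped games* [4]. Their optimal strategies are known to be finitely supported, with a number of atoms that tends to infinity as the kernel narrows. We know of no earlier asymptotic formula for this number.

The closest quantitative results concern a different problem, the capacity-achieving input of the Gaussian channel with amplitude constraint $A$. Zero counting gives $O(A^2)$ atoms [5]. The order $A^{4/3}$ was observed in [6] and derived heuristically by Abbott and Machta [7], who used slowly modulated combs with compensating weights. Lower bounds of order $A\sqrt{\log A}$ and $A^{4/3}$ appear in [8] and [9]. The recent preprints [10]–[12] obtain support asymptotics for this channel, the last two through the heat flow.

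The exponent $4/3$ is therefore already associated with Gaussian kernels. Our theorem concerns two coupled strategies without symmetry, and it exhibits $4/3$ as the endpoint of a law that also covers non-Gaussian kernels. We use no result from [5]–[12].

Several of our tools are classical. We rely on total positivity [13]–[15] and on the Markov–Krein theory of quadrature [16], whose interlacing arguments we adapt. The extrapolation estimate in Appendix C uses a comparison of the kind introduced by Smith [17]. The passage to the limit by test functions follows the idea of Barles and Souganidis [18].

## III. Preliminaries and Problem Formulation

### A. Preliminaries

**Notations.** Zeros are counted with multiplicity. For a finite multiset $Z\subset\mathbb R$, put $\Pi_Z(x)=\prod_{z\in Z}(x-z)$. Quotients by $\Pi_Z$ are extended by continuity. Given a kernel $K$, let $\mathcal E_Z$ be the span of the functions $s\mapsto K^{(i)}(z-s)$, where $z\in Z$ and $i$ is less than the multiplicity of $z$. Positive constants $c,C$ may change from line to line and do not depend on $\sigma$.

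**Bell-shaped kernels.**

**Assumption 1 (Kernel).** $K$ is the probability density with $\int K(x)e^{ikx}dx=e^{-\omega(k)}$, where
$$\omega(k)=a_0k^2+\sum_{j\ge1}\log(1+a_j^2k^2),$$
with $a_0\ge0$, $a_1\ge a_2\ge\dots\ge0$ and $\sum a_j^2<\infty$. Moreover, $\omega(k)\sim\lambda k^\beta/\beta$ as $k\to\infty$, for some $\lambda>0$ and $1<\beta\le2$.

The displayed formula describes the even Pólya frequency densities [13]. The standard Gaussian has $\beta=2$ and $\lambda=1$. Each $\beta\in(1,2)$ is attained by $a_0=0$, $a_j=j^{-1/\beta}$.

Such a $K$ is even, positive, log-concave and entire. Hence it decays exponentially, and $K'<0$ on $(0,\infty)$. The first two derivatives of $t\mapsto\omega(\sqrt t)$ are monotone, so the monotone density theorem gives
$$\omega'(k)\sim\lambda k^{\beta-1},\qquad \omega''(k)\sim\lambda(\beta-1)k^{\beta-2}.\tag{1}$$

A $D$-dimensional space of continuous functions is a *Chebyshev space* if every nonzero element vanishes at fewer than $D$ points.

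**Lemma 1 (Rule of signs).** *$\mathcal E_Z$ is a Chebyshev space of dimension $|Z|$. Let $\Delta\ne0$ be a finitely supported signed measure whose atoms change sign $S$ times. Then $K*\Delta$ has at most $S$ real zeros. If it vanishes on $Z$ and $|Z|=S$, then $(K*\Delta)/\Pi_Z$ has everywhere the strict sign of the rightmost atom of $\Delta$.*

This is a standard consequence of total positivity. Appendix A gives the derivation.

**Proposition 1 (Markov–Krein [16, Ch. II]).** *Let $\mathcal E$ be a Chebyshev space of dimension $2l$ on a compact interval. A linear functional that is positive on all nonzero nonnegative elements of $\mathcal E$ is represented by a positive measure with exactly $l$ atoms.*

### B. Zero-Sum Differential Game

**Dynamics and cost.** Put $K_\sigma(u)=\sigma^{-1}K(u/\sigma)$ and fix $\kappa>0$. The controls take values in $[-1,1]$, and
$$\dot{\mathbf x}=f(t,\mathbf x,u,v),\qquad J=\mathbb E\Big[\int_{t_0}^T\big(h(t,\mathbf x,u,v)+\kappa K_\sigma(u-v)\big)dt+g(\mathbf x(T))\Big].$$
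Here $f$ and $h$ are polynomial in $(u,v)$. Player 1 chooses $u$ to minimize $J$, and player 2 chooses $v$ to maximize it. As in [1], they draw their controls independently at commitment times $t_0<t_1<\cdots$ and hold them in between.

**Local game.** The algorithm of [1] discretizes the static game whose payoff is the running cost plus $\nabla\tilde V^\top f+\frac12\operatorname{Tr}(\Sigma\nabla^2\tilde V)$. Here $\tilde V$ is a surrogate value function. All the diffusion designs $\Sigma$ tested there are multiples of $ff^\top$. The payoff then has the form
$$Q_\sigma(u,v)=\kappa K_\sigma(u-v)+R(u,v),\qquad u,v\in[-1,1],\tag{2}$$
with $R$ a polynomial. Since $Q_\sigma$ is continuous, it has a saddle point in probability measures.

**Equalizers.** An *equalizer* of player 1 is a polynomial $\rho_1$ with $\int_{-1}^1\rho_1=1$ for which $\kappa\rho_1(v)+\int_{-1}^1R(u,v)\rho_1(u)du$ is constant. An equalizer $\rho_2$ of player 2 is defined in the same way, using $\kappa\rho_2(u)+\int_{-1}^1R(u,v)\rho_2(v)dv$.

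**Assumption 2 (Full mixing).** Each player has exactly one equalizer, and it is positive on $[-1,1]$.

This holds whenever $\kappa>2(\max R-\min R)$. Indeed, the equalizers of player 1 are the fixed points of
$$\rho\mapsto\tfrac12-\kappa^{-1}\int_{-1}^1\Big(R(u,\cdot)-\tfrac12\int_{-1}^1R(u,v)dv\Big)\rho(u)du .$$
This map is then an $L^1$ contraction that sends probability densities to positive ones. The same argument applies to player 2.

### C. Problem of Interest

*As $\sigma\to0$, how many atoms do the optimal strategies of (2) have, and how are they distributed?*

## IV. Counting Law: Statement and Consequences

Put
$$r=\frac1{2\beta-1},\qquad k_*(t)=\Big(\frac{\pi t}{r\lambda^2}\Big)^{r}.$$

**Theorem 1 (Counting law).** *Under Assumptions 1 and 2, let $(\mu_\sigma,\nu_\sigma)$ be any saddle points of (2). Both measures have finite support. As $\sigma\to0$,*
$$\sigma^{1+r}\sum_{u\in\operatorname{supp}\mu_\sigma}\delta_u\ \longrightarrow\ \frac{k_*(1-|u|)}{2\pi}\,du$$
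*weakly on $[-1,1]$, and the same holds for $\nu_\sigma$. In particular,*
$$|\operatorname{supp}\mu_\sigma|\sim|\operatorname{supp}\nu_\sigma|\sim\frac{1}{(1+r)\pi}\Big(\frac{\pi}{r\lambda^2}\Big)^{r}\sigma^{-2\beta/(2\beta-1)}.$$
*The conclusions persist if $R$ is replaced by polynomials $R_\sigma\to R$ of bounded degree.*

The strategies themselves converge to $\rho_1du$ and $\rho_2dv$ (Appendix B). To leading order, the dynamics and control costs thus determine the probabilities, while the kernel alone determines how the atoms are distributed.

For linear games, the theorem applies to the exact game with commitment delay, without any surrogate.

**Corollary 1 (Every commitment pattern).** *Let $f=\mathsf M\mathbf x+f_0(u,v)$, $h=\ell^\top\mathbf x+h_0(u,v)$ and $g=\ell_T^\top\mathbf x$. Suppose that $\kappa$ exceeds a constant depending only on these data and the horizon. Then, for every commitment pattern, Theorem 1 applies to every one-step game of the dynamic programming recursion.*

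*Proof.* Solve $-\dot\psi=\mathsf M^\top\psi+\ell$ with $\psi(T)=\ell_T$. Let $\psi_i$ be the mean of $\psi$ on $[t_{i-1},t_i]$, and let $u_i,v_i$ be the controls held there. The realized cost equals
$$\psi(t_0)^\top\mathbf x_0+\sum_i(t_i-t_{i-1})\big[\kappa K_\sigma(u_i-v_i)+(h_0+\psi_i^\top f_0)(u_i,v_i)\big].$$
Up to a positive factor and an additive constant, the $i$th one-step game is therefore (2) with $R=h_0+\psi_i^\top f_0$. These polynomials are uniformly bounded on the square. ∎

**Corollary 2 (Grid resolution).** *Divide $[-1,1]$ into $N_\sigma$ equal cells, none of which contains two atoms of $\mu_\sigma$. Then $\liminf\sigma^{1+r}N_\sigma\ge k_*(1)/\pi$.*

*Proof.* Count the atoms and the cells in $[-\epsilon,\epsilon]$, and let $\epsilon\to0$. ∎

**Remark 1 (The benchmark).** In [1], $K$ is Gaussian and $\kappa=40\sqrt{\pi/15}$. With zero diffusion and $q=\partial_x\tilde V$, the equalizers are
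$$\rho_1(v)=\tfrac12+\frac{v^2-\frac13+2qv}{\kappa},\qquad\rho_2(u)=\tfrac12-\frac{u^2-\frac13+2qu\cos(x/4)}{\kappa}.$$
Assumption 2 holds for $|q|\le4$. If the kernel is narrowed at fixed $\kappa$, each player uses $(0.504\ldots+o(1))\sigma^{-4/3}$ controls, with density proportional to $(1-|u|)^{1/3}$. We give no error bound at the particular width used in [1].

## V. Comparison Framework

We first describe the mechanism informally. Place atoms where a phase $\theta$ is a multiple of $2\pi$, and write $k=\theta'$. Convolution with $K$ leaves a ripple of size $e^{-\omega(k)}$, whose phase lags behind $\theta$ by $\frac12\omega'(k)^2k'$. Player 2 sits on the crests of player 1's ripple, and player 1 sits in the troughs of player 2's. The two lags must therefore add up to half a period:
$$\omega'(k)^2k'=\pm\pi .$$
The five steps below justify this equation in the limit, without assuming any regular spacing of the atoms.

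Fix a sequence $\sigma\to0$ and put
$$A=1/\sigma,\qquad\Lambda=A^r,\qquad H=\Lambda^{\beta-1},$$
so that $A=\Lambda H^2$. Let $I=[-A,A]$ and $I_\eta=(1+\eta)I$. All statements are for large $A$.

### A. Step 1: Reduce Optimality to Interpolation

Push $\mu_\sigma,\nu_\sigma$ forward by $u\mapsto Au$ and multiply them by $A$. Call the results $\mu,\nu$. Let $V$ be the value of (2), and define
$$P_1(x)=\frac{V-\int R(u,x/A)\mu_\sigma(du)}\kappa,\qquad P_2(x)=\frac{V-\int R(x/A,v)\nu_\sigma(dv)}\kappa .$$
The saddle-point conditions are
$$F:=P_1-K*\mu\ge0,\qquad G:=P_2-K*\nu\le0\quad\text{on }I,\tag{3}$$
with $F=0$ on $\operatorname{supp}\nu$ and $G=0$ on $\operatorname{supp}\mu$.

The functions $K*\mu$ and $K*\nu$ are entire and are not polynomials. Hence both supports are finite. Denote the atoms of $\mu$ by $u_1<\dots<u_m$ and those of $\nu$ by $v_1<\dots<v_n$.

**Lemma 2 (Coarse structure).**

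1. *$P_i=K*p_i$ for polynomials $p_i$ such that $p_i(A\,\cdot)\to\rho_i$ coefficientwise.*
2. *There is a constant $L\ge1$ such that each subinterval of $I$ of length $L$ contains atoms of both measures.*
3. *$u_1=-A$, $u_m=A$, and $-A<v_1\le v_n<A$.*

The proof is in Appendix B. Fix $\eta>0$ such that $c\le p_i\le C$ on $I_{3\eta}$.

In Steps 2 and 3, $(P,p)$ denotes either pair $(P_i,p_i)$. A finitely supported positive measure $\tau$ *interpolates on $Z$* if $P-K*\tau$ vanishes on $Z$. Interior zeros in (3) are at least double. Thus $\mu$ and $\nu$ interpolate, respectively, on
$$Z_\mu=\{v_1,v_1,\dots,v_n,v_n\},\qquad Z_\nu=\{u_1,u_2,u_2,\dots,u_{m-1},u_{m-1},u_m\}.$$
Moreover,
$$F/\Pi_{Z_\mu}\ge0,\qquad G/\Pi_{Z_\nu}\ge0\quad\text{on }I.\tag{4}$$

### B. Step 2: Compare with Gauss Rules

**Lemma 3 (Gauss rules).** *Fix $C_0$. Let $Z\subset I_\eta$ with $|Z|=2l\le C_0A\Lambda$.*

1. *There is a unique measure $\gamma_Z$ with $l$ atoms $g_1(Z)<\dots<g_l(Z)$ that interpolates on $Z$.*
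2. *If $\tau$ has atoms $x_1<\dots<x_M$ and interpolates on $Z$, then $M\ge l$ and $x_j\le g_j(Z)\le x_{j+M-l}$ for $j\le l$.*
3. *Each $g_j(Z)$ increases when one element of $Z$ is increased within $I_\eta$.*
4. *In part 2, suppose that $M=l+1$ and that $(P-K*\tau)/\Pi_Z\ge0$ at a point $z\in I$. Put $Z^+=Z\cup\{z,z\}$. Then at least one of the following holds:*

   (R) *$x_j\le g_j(Z^+)$ whenever $x_j>z$;*

   (L) *$x_j\ge g_j(Z^+)$ whenever $x_j<z$.*

The proof is in Appendix C.

Suppose for the moment that $m,n=O(A\Lambda)$, which will be proved in Step 5. Part 2 then gives $n\le m\le n+1$. If $m=n+1$, part 4 applies to $(\mu,Z_\mu)$, by (4). If $m=n$, it applies to $(\nu,Z_\nu)$. We call the measure concerned the *surplus measure*.

### C. Step 3: Transfer Phase Bounds

A *test polynomial* on $[a,b]\subset[-1-\eta,1]$, where $b>-1$, is a polynomial $\Psi$ with $\Psi'\ge0$ on $[a,b]$ and $\Psi'(a)=\Psi'(b)=0$. Write
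$$\mathcal L\Psi=\lambda^2(\Psi')^{2\beta-2}\Psi''.$$
For a constant $k_0\in(0,1]$, define on $W=[aA,bA]$
$$\theta(x)=k_0x+A\Lambda\Psi(x/A),\qquad\hat\theta=\theta-\tfrac12\omega'(\theta')^2\theta''.$$
Extend both functions continuously to $\mathbb R$ with slope $k_0$.

On $W$ we have $\theta''=O(H^{-2})$ and $\theta'''=O(H^{-2}/A)$. Together with (1), this gives, uniformly on $W$,
$$\theta-\hat\theta=\tfrac12\mathcal L\Psi(x/A)+o(1),\qquad\hat\theta'=\theta'+o(1).\tag{5}$$
So both functions are increasing. Within distance $2H$ of the ends of $W$, we have $\theta'=k_0+o(1)$ and $\theta-\hat\theta=o(1)$.

**Lemma 4 (Phase transfer).** *Fix $\Psi$, fix $0<\epsilon<\alpha<\pi-\epsilon$, and fix a sufficiently small $k_0$. The following holds for large $A$, uniformly in $\tau$, $l$ and $\varphi\in\mathbb R$. Let $\tau$ have atoms $x_1<x_2<\cdots$ and interpolate on $\{z_1\le\dots\le z_{2l}\}\subset I$. Suppose that*
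$$\hat\theta(aA)\le\varphi,\qquad\hat\theta(bA)\le\varphi+2\pi l,\tag{6}$$
*and that, for $1\le j\le l$,*
$$\hat\theta(z_{2j-1})\le\varphi+2\pi j-\alpha-\epsilon,\qquad\hat\theta(z_{2j})\le\varphi+2\pi j+\alpha-\epsilon.\tag{7}$$
*Then every atom satisfies*
$$\theta\big(\min\{x_j,\,bA-H/2\}\big)<\varphi+2\pi j.$$

The proof is in Appendix D.

### D. Step 4: Derive Differential Inequalities

By Helly's theorem, pass to a subsequence along which
$$\frac{2\pi}{A\Lambda}\,\#\{j:u_j\le A\xi\}$$
converges in $[0,\infty]$ for every $\xi$. Let $\Theta_\mu$ be the left-continuous version of the limit, and define $\Theta_\nu$ likewise. These functions are nondecreasing and lower semicontinuous, and they vanish on $(-\infty,-1]$.

**Proposition 2 (Differential inequalities).** *On $(-\infty,1]$ we have $\Theta_\mu=\Theta_\nu=:\Theta$. Let $\Phi$ be $C^2$ near $\xi_0\in[-1,1)$, with $\Phi'(\xi_0)>0$. Suppose that $\Theta-\Phi$ has a finite local minimum at $\xi_0$.*

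1. *$\mathcal L\Phi(\xi_0)\le\pi$.*
2. *Suppose that $m,n=O(A\Lambda)$ and that, along the sequence, the surplus measure satisfies* (R) *at $z=A\xi_*$, where $\xi_*\in(-1,1)$. If $\xi_0>\xi_*$, then $\mathcal L\Phi(\xi_0)\le-\pi$.*

*Under the assumptions on the measures in part 2, $\Theta$ is not constant on any subinterval of $(\xi_*,1)$.*

The proof is in Appendix E.

### E. Step 5: Identify the Limit

*Proof of Theorem 1.* If $\Phi'(\xi)=s\,k_*(\pm\xi+\text{const})$, then $\mathcal L\Phi=\pm s^{1/r}\pi$.

*Upper bound.* Take $\Phi'(\xi)=s\,k_*(1+\delta+\xi)$ with $s>1$ and $\delta>0$. The function $\Theta-\Phi$ is lower semicontinuous and strictly decreasing on $(-1-\delta,-1]$. By Proposition 2, it has no finite local minimum in $[-1,1)$. It is therefore nonincreasing on $(-1-\delta,1)$.

Let $s\downarrow1$ and $\delta\downarrow0$. It follows that $\Theta$ is finite and Lipschitz on $(-\infty,1)$, with $\Theta'(\xi)\le k_*(1+\xi)$ almost everywhere on $(-1,1)$.

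Apply the same argument, along a further subsequence, to the reflected game with polynomial $R(-u,-v)$. The two bounds together show that $m,n=O(A\Lambda)$ and that the limiting counting measures have no mass at $\pm1$. Both limits are thus $\Theta'd\xi/2\pi$, and
$$\Theta'(\xi)\le k_*(1-|\xi|)\quad\text{a.e. on }(-1,1).\tag{8}$$

*Lower bound.* Fix $\xi_*\in(-1,1)$. Along a further subsequence, the surplus measure satisfies either (R) or (L) at $A\xi_*$.

Suppose it satisfies (R). Since $\Theta$ is Lipschitz and is not constant on any subinterval of $(\xi_*,1)$, there are points $b<1$ arbitrarily close to $1$ with $\Theta'(b)>0$. Take $\Phi'(\xi)=s\,k_*(b-\xi)$ with $0<s<1$.

By Proposition 2, $\Theta-\Phi$ has no local minimum in $(\xi_*,b)$. Its left derivative at $b$ is positive. Hence its minimum over any $[\xi,b]$ with $\xi>\xi_*$ is attained at $\xi$, so it is nondecreasing. Letting $s\uparrow1$ and $b\uparrow1$ gives
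$$\Theta'(\xi)\ge k_*(1-\xi)\quad\text{a.e. on }(\xi_*,1).\tag{9}$$
By reflection, (L) gives
$$\Theta'(\xi)\ge k_*(1+\xi)\quad\text{a.e. on }(-1,\xi_*).\tag{10}$$

If $\xi_*>0$, then (10) contradicts (8), so (9) holds. If $\xi_*<0$, then (10) holds for the same reason. Letting $\xi_*\to0$ from both sides gives equality in (8). Every subsequential limit is therefore the asserted one. ∎

## VI. Conclusion

With a strong collision cost of width $\sigma$, an optimal mixed strategy uses on the order of $\sigma^{-2\beta/(2\beta-1)}$ controls. Their density at distance $t$ from the nearer control bound is proportional to $t^{1/(2\beta-1)}$, whatever the polynomial part of the local payoff.

The result concerns exact saddle points and gives no lower bound for approximately optimal strategies. For nonlinear dynamics it describes the local games, with the derivatives of the value function as parameters. The borderline case $\beta=1$, vector controls, and games in which mixing fills only part of the control interval remain open.

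## Appendix A: Proof of Lemma 1

We use the following theorem of Schoenberg and Whitney [14]. If a density has the product form in Assumption 1, with $a_0>0$ or $\sum a_j=\infty$, then its translation determinants at strictly increasing points are strictly positive.

One of these two conditions holds, since otherwise $\omega(k)=O(k)$. Halve $a_0$ and distribute $a_1,a_2,\dots$ alternately. This writes $K=K_1*K_2$, where both factors are smooth and satisfy the same condition.

Let $Z=\{z_1\le\dots\le z_D\}$, and let $d_i$ count the indices $i'<i$ with $z_{i'}=z_i$. For $s_1<\dots<s_D$, the composition formula gives
$$\det[K^{(d_i)}(z_i-s_j)]=\int_{t_1<\dots<t_D}\det[K_1^{(d_i)}(z_i-t_j)]\,\det[K_2(t_i-s_j)]\,dt .$$
The first determinant in the integral is nonnegative, as a limit of divided differences. It is not identically zero, because the Fourier transform shows that its rows are linearly independent functions. The left side is therefore positive. This proves the Chebyshev property.

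Group the atoms of $\Delta$ into $S+1$ consecutive blocks of constant sign. Then $K*\Delta=\sum_j\pm f_j$, where $f_j$ is the convolution of $K$ with the absolute value of the $j$th block. By multilinearity, the determinants $\det[f_j^{(d_i)}(z_i)]$ are positive. So $K*\Delta$ cannot have $S+1$ zeros.

If it has $S$ zeros, add one point $x$ to their right. Cramer's rule shows that $K*\Delta(x)$ has the sign of the last block. The quotient by $\Pi_Z$ has no real zero, so it has that sign everywhere. ∎

## Appendix B: Proof of Lemma 2

The equalizers solve square linear systems, which are invertible by Assumption 2. If $R$ is replaced by $R_\sigma\to R$, the corresponding equalizers therefore converge to $\rho_i$. In that case we use them in the estimate (11), which is uniform.

*An integral estimate.* The constants in the definitions of the two equalizers both equal $V_0=\kappa\int\rho_1\rho_2+\iint R\rho_1\rho_2$. For $u\in[-1,1]$,
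$$-C\sigma-Ce^{-c(1-|u|)/\sigma}\le K_\sigma*(\rho_i1_{[-1,1]})(u)-\rho_i(u)\le C\sigma .$$
Hence $\min R\le V\le Q_\sigma(\rho_1,\nu_\sigma)\le V_0+C\sigma$. The polynomials $P_i(A\,\cdot)$ thus have bounded coefficients.

By (3), $\mu$ has bounded mass on unit intervals. The lower estimate above then gives $Q_\sigma(\mu_\sigma,\rho_2)\ge V_0-C\sigma$. Consequently,
$$\kappa\int_{-1}^1\big(F(Au)\rho_2(u)-G(Au)\rho_1(u)\big)du=Q_\sigma(\rho_1,\nu_\sigma)-Q_\sigma(\mu_\sigma,\rho_2)\le C\sigma .$$
Since the equalizers are positive,
$$\int_I(|F|+|G|)\le C.\tag{11}$$
It follows that $\nu$ also has bounded mass on unit intervals.

*Part 1.* Let $\bar P$ be a subsequential limit of $P_1(A\,\cdot)$. By (11) and the mass bound, $\mu_\sigma\to\bar P\,du$ weakly. Passing to the limit in the definition of $P_1$ shows that $\bar P$ is an equalizer, so $\bar P=\rho_1$. The same argument applies to $P_2$. On polynomials of bounded degree, convolution with $K_\sigma$ tends to the identity. Inverting it gives $p_i$.

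*Part 2.* For an interval $I'\subset I$, (11) and the mass bound give
$$c|I'|-C\le\int_{I'}K*\mu\le\mu(I')+C,$$
and likewise for $\nu$. For a suitable $L$, each such interval of length $L$ has mass at least $1$ under both measures.

*Part 3.* Let $t$ be the largest atom of $\mu+\nu$. Both measures give mass at least $1$ to $[t-L-1,t-1]$. Since $K'<0$ on $(0,\infty)$ and $P_i'=O(1/A)$ on $I$, we get $F'(t)>0$ and $G'(t)>0$.

As $F\ge0$ just to the left of $t$, we must have $F(t)>0$. So $t$ is an atom of $\mu$ only, and $G(t)=0$. Now $G'(t)>0$ and (3) force $t=A$. The left end is treated in the same way. ∎

## Appendix C: Proof of Lemma 3

*An extrapolation bound.* Put $D=|Z|$, $B=(1+2\eta)A$ and $d=\eta A/D$. We claim that, for $e\in\mathcal E_Z$ and $s>B$,
$$|e(s)|\le\sqrt D\,e^{\omega(\pi/d)}K(s-B)\int_{B-\eta A}^{B}|e|.\tag{12}$$
By approximating derivatives with difference quotients, we may assume that the points of $Z$ are distinct.

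Take $t_1\in(B-\eta A,B-\eta A+d)$ and $t_i=t_1+(i-1)d$ for $i\le D$. There are unique weights with $e(s)=\sum_iw_i(Z)e(t_i)$ on $\mathcal E_Z$. For $\Delta_Z=\delta_s-\sum_iw_i(Z)\delta_{t_i}$, the function $K*\Delta_Z$ vanishes on $Z$. Lemma 1 gives
$$(-1)^{D-i}w_i(Z)>0,\qquad (K*\Delta_Z)/\Pi_Z>0.$$

Replace one $z\in Z$ by a point $z'>z$ not in $Z$. Call the new set $Z'$, and let $Z_0=Z\setminus\{z\}$. The measure $\Delta_Z-\Delta_{Z'}$ has at most $D$ atoms. Its convolution with $K$ vanishes on $Z_0$, and the quotient by $\Pi_{Z_0}$ is positive at $z'$. By Lemma 1, $(-1)^{D-i}(w_i(Z')-w_i(Z))>0$. Thus every $|w_i|$ increases.

Move the points of $Z$ one at a time to $t_1,\dots,t_D$. The final weights solve
$$\sum_jK(t_i-t_j)w_j=K(s-t_i).$$
By Poisson summation, this Toeplitz matrix has symbol $d^{-1}\sum_{j\in\mathbb Z}e^{-\omega((\psi+2\pi j)/d)}\ge d^{-1}e^{-\omega(\pi/d)}$. Hence $|w_i(Z)|\le d\sqrt D\,e^{\omega(\pi/d)}K(s-B)$. Averaging over $t_1$ proves (12).

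*Existence in part 1.* We have $\omega(\pi/d)=O(\Lambda^\beta)=O(A/H)=o(A)$. By (12), its mirror image, and the exponential decay of $K$,
$$\int_{\mathbb R\setminus I_{3\eta}}|ep|\le o(1)\int_{I_{3\eta}}|e|$$
uniformly in $Z$ and $e$. Since $p\ge c$ on $I_{3\eta}$, the functional $e\mapsto\int_{\mathbb R}ep$ satisfies the hypothesis of Proposition 1 on that interval. Its representing measure is $\gamma_Z$.

*Part 2 and uniqueness.* Suppose that $\tau\ne\gamma_Z$. Then $\tau-\gamma_Z$ has at least $2l$ sign changes and at most $l$ negative atoms. Its sign pattern is therefore $+,-,\dots,-,+$, with exactly $2l$ changes. So $\tau$ has an atom in each of the $l+1$ components of $\mathbb R\setminus\operatorname{supp}\gamma_Z$. Both claims follow.

*Part 3.* For $z\in I_\eta$, apply the last argument to $\tau=\gamma_{Z\cup\{z,z\}}$. Lemma 1 gives $K*(\tau-\gamma_Z)/\Pi_Z>0$, while $(P-K*\tau)/\Pi_Z$ vanishes at $z$. Hence
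$$(P-K*\gamma_Z)/\Pi_Z>0\quad\text{on }I_\eta.\tag{13}$$
Now let $Z=Z_0\cup\{z\}$ and $Z'=Z_0\cup\{z'\}$ with $z<z'$. The function $K*(\gamma_{Z'}-\gamma_Z)$ vanishes on $Z_0$. By (13), its quotient by $\Pi_{Z_0}$ is positive at $z'$. Lemma 1 shows that the $2l$ atoms alternate and that the rightmost belongs to $\gamma_{Z'}$.

*Part 4.* Write $g_j=g_j(Z^+)$. If both alternatives fail, there are $i<j$ with $x_i<g_i$ and $x_j>g_j$. The measure $\Delta=\gamma_{Z^+}-\tau$ is then nonzero, and it cannot have $2l+2$ alternating atoms. So it has exactly $2l$ sign changes.

At $z$, the quotient $(K*\Delta)/\Pi_Z$ equals $(P-K*\tau)/\Pi_Z\ge0$. By Lemma 1, the pattern of $\Delta$ is $+,-,\dots,-,+$. Each interval between consecutive $g$'s therefore contains an atom of $\tau$.

Thus $\tau$ has at least $i$ atoms below $g_i$, at least $j-i$ in $(g_i,g_j)$, and at least $l+2-j$ above $g_j$. This makes $l+2$ atoms, a contradiction. ∎

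## Appendix D: Proof of Lemma 4

Constants may depend on $\Psi,\alpha,\epsilon,k_0$, but not on $\varphi$.

**Step 1: Kernel estimates.** For $k\ge k_0$, $y=\omega'(k)$ and $0\le y'\le y$, we claim that
$$\int_{\mathbb R}|K(t+iy)|e^{c|t|}dt\le Ce^{ky-\omega(k)},\qquad|K(t+iy')|\le Ce^{C\omega(k)-c|t|}.\tag{14}$$

Put $\phi(\xi)=e^{-\omega(\xi)+\omega(k)+y(\xi-k)}$ and $\ell=k^{1-\beta/2}$. Then $2\pi K(t+iy)=e^{ky-\omega(k)}\hat\phi(t)$, where $\hat\phi(t)=\int\phi(\xi)e^{-i\xi t}d\xi$.

For large $k$, (1) gives $\omega''\asymp\ell^{-2}$ on $[k/2,2k]$. It also gives $\omega'\le(1-c)y$ to the left of this interval and $\omega'\ge(1+c)y$ to its right. It follows that, for real $\xi$,
$$\phi(\xi)\le Ce^{-c|\xi-k|/\ell},\qquad|\omega'(\xi)-y|+(1+|\xi|)^{\beta-2}\le C\frac{1+|\xi-k|}{\ell^2}.$$
These bounds are immediate when $k$ ranges over a compact set.

Fix $c_1>0$ with $c_1a_1\le1/2$. Estimating the series for $\omega$ term by term gives, for $|s|\le c_1$,
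$$|\phi(\xi+is)|\le C\phi(\xi),\qquad|\omega''(\xi+is)|\le4\omega'(\xi)/\xi\le C(1+|\xi|)^{\beta-2}.$$
Hence $\phi_\pm=\phi(\cdot\pm ic_1)$ satisfy $\|\phi_\pm\|_2^2\le C\ell$ and $\|\phi_\pm'\|_2^2\le C/\ell$. By Cauchy–Schwarz and Plancherel,
$$\|\hat\phi_\pm\|_1\le C\big(\ell^{-1/2}\|\phi_\pm\|_2+\ell^{1/2}\|\phi_\pm'\|_2\big)\le C.$$
Since $\hat\phi_\pm(t)=e^{\mp c_1t}\hat\phi(t)$, this is the first bound in (14). The same contour shifts give
$$|K(t+iy')|\le Ce^{-c_1|t|}\int e^{-\omega(\xi)}\cosh(y\xi)\,d\xi\le C\ell\, e^{ky-\omega(k)-c_1|t|}.$$
The second bound follows because $ky\le C\omega(k)$.

**Step 2: Periodic combs.** Put
$$\vartheta(\psi,k)=\sum_{j\in\mathbb Z}e^{-\omega(jk)}e^{ij\psi}=\frac{2\pi}k\sum_{j\in\mathbb Z}K\Big(\frac{\psi-2\pi j}k\Big).$$
A periodized Laplace density is even and decreasing on half a period. This property is preserved by convolution on the circle, and $K$ is a limit of convolutions of Laplace densities. Being analytic and nonconstant, $\vartheta(\cdot,k)$ is therefore strictly decreasing on $[0,\pi]$.

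As $k\to\infty$, $\vartheta=1+(2\cos\psi+o(1))e^{-\omega(k)}$. Hence, for all $k\ge k_0$,
$$\pm\big(\vartheta(\alpha\mp\epsilon,k)-\vartheta(\alpha,k)\big)\ge ce^{-\omega(k)}.\tag{15}$$

Log-concavity gives $K(s+t)\le K(s)K(t)/K(0)$ for $s,t\ge0$. We can thus choose $k_0$ so small that
$$K\Big(\frac{\alpha-\epsilon}{k_0}\Big)>\sum_{j\in\mathbb Z}K\Big(\frac{\alpha-2\pi j}{k_0}\Big).\tag{16}$$

**Step 3: A modulated comb.** Let $j_-\le j\le j_+$ be the integers for which $\varphi+2\pi j+[-\pi,\pi]\subset\hat\theta(W)$. There are $O(A\Lambda)$ of them. For these $j$, define points of $W$ by
$$\theta(x_j')=\varphi+2\pi j,\qquad\hat\theta(z'_{2j-1})=\varphi+2\pi j-\alpha-\epsilon,\qquad\hat\theta(z'_{2j})=\varphi+2\pi j+\alpha-\epsilon.$$
Set
$$w(z)=\frac{p(z)}{\vartheta(\alpha,\theta'(z))},\qquad\tau'=\sum_{j=j_-}^{j_+}\frac{2\pi w(x'_j)}{\theta'(x_j')}\,\delta_{x_j'}.$$
This positive measure has bounded mass on unit intervals. We shall prove that
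$$(K*\tau'-P)(z'_{2j-1})<0<(K*\tau'-P)(z'_{2j}).\tag{17}$$

First consider a point $x=z_i'$ within distance $H$ of an end of $W$. There $P=p+o(1)$. On bounded neighborhoods of $x$, the measure $\tau'$ is asymptotic to part of a periodic comb of spacing $2\pi/k_0$.

If $i$ is odd, completing that comb gives
$$K*\tau'(x)\le p(x)\frac{\vartheta(\alpha+\epsilon,k_0)}{\vartheta(\alpha,k_0)}+o(1)<P(x).$$
If $i=2j$, the single atom at $x'_j$ already contributes more than $P(x)$, by (16). So (17) holds near the ends.

For $x\in W$ at distance $d\ge H$ from the ends, put $k=\theta'(x)$, $q=e^{-\omega(k)}$ and $\psi=\hat\theta(x)-\varphi$. By (15), it suffices to show, uniformly in $x$, that
$$K*\tau'(x)-P(x)=w(x)\big(\vartheta(\psi,k)-\vartheta(\alpha,k)\big)+o(q).\tag{18}$$

**Step 4: Proof of (18).** Put $y=\omega'(k)=O(H)$ and $D=\sqrt H(1+\omega(k))$. We have $\omega(k)\le C+Cd/H$ and $\omega(k)\le CkH$. Therefore $D=o(d)$ and $(D+y)/H^2=o(k)$.

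Use the polynomial formula for $\theta$ at complex points, and let $E=e^{i(\theta-\varphi)}$. Choose $x_\pm=x\pm D+O(1)$ with $E(x_\pm)=-1$. On the rectangle $[x_-,x_+]+i[-y,y]$,
$$\theta'=k(1+o(1)),\qquad\operatorname{Im}\theta'=O(1/H).$$
In particular, $E=1$ there only at real points.

The function $\vartheta(\alpha,\cdot)$ is bounded and analytic on $\{|\arg\zeta|<\pi/8,\ |\zeta|>k_0/4\}$, because $\operatorname{Re}\omega(\zeta)\ge\omega(|\zeta|/2)$ there. On $[k_0/2,\infty)$ it is bounded away from zero. Hence $w$ is bounded and analytic on the rectangle, with $w'=O(H^{-2})$.

Let $f(z)=K(z-x)w(z)$, and let $\Gamma$ be the upper half of the boundary, oriented from $x_-$ to $x_+$. The residue theorem, applied to $f\cot((\theta-\varphi)/2)$, gives
$$\sum_{x_-<x'_j<x_+}\frac{2\pi f(x'_j)}{\theta'(x'_j)}=\int_{x_-}^{x_+}f+2\operatorname{Re}\int_\Gamma f\frac E{1-E}\,dz.\tag{19}$$
The atoms outside $[x_-,x_+]$ contribute $O(e^{-cD})=o(q)$ to $K*\tau'(x)$.

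*The real integral.* The function $b_0=1/\vartheta(\alpha,\cdot)-1$ satisfies $|b_0|\le Ce^{-\omega}$ and $|b_0'|\le C\omega'e^{-\omega}$ on $[k_0,\infty)$. Also $(\omega\circ\theta')'=O(1/H)$. Hence
$$|b_0(\theta'(x+t))-b_0(k)|\le Cq\,|t|H^{-1}e^{C|t|/H}.$$
Since $w=p\,(1+b_0\circ\theta')$ and $K*p=P$, we obtain
$$\int_{x_-}^{x_+}f=P(x)+w(x)\big(1-\vartheta(\alpha,k)\big)+o(q).\tag{20}$$

*The vertical sides.* Here $E(x_\pm+is)=-e^{-ks(1+o(1))}$, so $E/(1-E)$ is bounded. By (14), these sides contribute $O(e^{C\omega(k)-cD})=o(q)$.

*The top side.* For $z=x+t+iy$, Taylor's formula gives
$$\theta(z)=\hat\theta(x)+k(t+iy)+\varepsilon(t),\qquad|\varepsilon(t)|\le C(1+t^2)/H.$$
Expanding instead about $x+t$ gives $\operatorname{Im}\theta(z)=y\theta'(x+t)+O(H/A)$. Hence $|\operatorname{Im}\varepsilon(t)|\le C(1+|t|)/H$.

Put $E_0=e^{i\psi+ik(t+iy)}$. Both $|E|$ and $|E_0|$ are at most $e^{-ky/2}\le1-c$. Therefore
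$$\Big|\frac{w(z)E}{1-E}-\frac{w(x)E_0}{1-E_0}\Big|\le Ce^{-ky}\,\frac{1+t^2}H\,e^{C|t|/H}.$$
By the first bound in (14), the top side contributes, up to $o(q)$,
$$w(x)\int_{\mathbb R}K(t+iy)\frac{E_0}{1-E_0}dt=w(x)\sum_{j\ge1}e^{ij\psi-\omega(jk)}.$$
The equality follows by expanding the geometric series and shifting each integral to the real axis. Twice the real part is $w(x)(\vartheta(\psi,k)-1)$. With (19) and (20), this proves (18), and hence (17).

**Step 5: Comparison.** Let $Z'$ consist of all the points $z'_i$. By (17), $K*(\tau'-\gamma_{Z'})$ alternates in sign on $Z'$ and is positive at its last point. By Lemma 1, the atoms of the two measures interlace, and the rightmost belongs to $\tau'$. Thus $g_{j+1-j_-}(Z')<x'_j$.

By (6), $j_-\le1$ and $j_+\le l$. By (7), $z_i\le z'_i$ for $1\le i\le2j_+$. For $1\le j\le j_+$, parts 2 and 3 of Lemma 3 now give
$$x_j\le g_j(z_1,\dots,z_{2j_+})\le g_j(z'_1,\dots,z'_{2j_+})\le g_{j+1-j_-}(Z')<x'_j .$$
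All these multisets have $O(A\Lambda)$ elements, however large $l$ is. This proves the lemma for $j\le j_+$. For $j>j_+$, we have $\varphi+2\pi j>\hat\theta(bA)-\pi>\theta(bA-H/2)$. ∎

## Appendix E: Proof of Proposition 2

**Step 1: The two limits agree.** Suppose that $\Theta_\mu(\xi)<S<\Theta_\nu(\xi)$ for some $\xi\le1$. Choose $-1<a<b<\xi$ with $\Theta_\nu(a)>S$, and put $l=\lfloor SA\Lambda/2\pi\rfloor$. The $2l$ smallest points of $Z_\mu$ lie to the left of $aA$, and $m\ge l$ by Lemma 3.

Take a test polynomial with $\Psi(b)-\Psi(a)>S$, and put $\varphi=\hat\theta(bA)-2\pi l$. Then $\varphi-\hat\theta(aA)\to\infty$, so Lemma 4 applies to $\mu$ and these $2l$ points. For $j=l-\lceil H\rceil$ we have $\varphi+2\pi j<\theta(bA-H/2)$, so $u_j<bA$. This gives $\Theta_\mu(\xi)\ge S$, a contradiction. The same argument works with $\mu$ and $\nu$ exchanged.

**Step 2: Test polynomials.** Let $\Psi$ be a test polynomial with
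$$\Psi(a)<0,\qquad\min_{[a,b]}(\Theta-\Psi)=0.$$
Let $\mathcal C\subset(a,b]$ be the compact set where this minimum is attained. We prove that
$$\min_{\mathcal C}\mathcal L\Psi\le\pi.\tag{21}$$
Under the assumptions on the measures in part 2, and if $a\ge\xi_*$, we also prove that
$$\min_{\mathcal C}\mathcal L\Psi\le-\pi.\tag{22}$$

Fix $\epsilon\in(0,1)$. Take $k_0\le1/L$ small enough for Lemma 4 with both $\alpha=2\epsilon$ and $\alpha=\pi-2\epsilon$. Define
$$M_\mu=\max_j\big(\theta(u_j)-2\pi j\big),\qquad\hat M_\mu=\max_j\big(\hat\theta(u_j)-2\pi j\big),$$
and define $M_\nu,\hat M_\nu$ likewise.

On $[bA-2H,\infty)$ both phases have slope at most $2k_0$, and consecutive atoms are at most $L$ apart. In that region each of the four sequences being maximized drops by more than $4$ at every step. So all maximizing atoms lie to the left of $bA-H$, and
$$\hat M_\mu+2\pi m-\hat\theta(bA)\to\infty,\qquad\hat M_\nu+2\pi n-\hat\theta(bA)\to\infty.\tag{23}$$

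Each of the four maxima is $o(A\Lambda)$, and the maximizing atoms, divided by $A$, accumulate only in $\mathcal C$. To see this, note that $u_j/A\to\xi$ implies $\liminf2\pi j/(A\Lambda)\ge\Theta(\xi)$. Conversely, $\mathcal C$ meets $[-1,b]$, because $\Psi$ is nondecreasing. Atoms just to the left of such a contact point, or the first atom if that point is $-1$, give a value at least $-o(A\Lambda)$. The same holds for $\nu$.

By (5), it follows that
$$\hat M_\mu\le M_\mu-\tfrac12\min_{\mathcal C}\mathcal L\Psi+o(1),\qquad\hat M_\nu\le M_\nu-\tfrac12\min_{\mathcal C}\mathcal L\Psi+o(1).\tag{24}$$

We now apply Lemma 4 twice. In each case (6) follows from $\Psi(a)<0$ and (23).

- For $(\mu,Z_\mu)$ we have $z_{2j-1}=z_{2j}=v_j$. So (7) holds with $\alpha=2\epsilon$ and $\varphi=\hat M_\nu+3\epsilon$.
- For $(\nu,Z_\nu)$ we have $z_{2j-1}=u_j$ and $z_{2j}=u_{j+1}$. So (7) holds with $\alpha=\pi-2\epsilon$ and $\varphi=\hat M_\mu+\pi+3\epsilon$.

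Evaluating the conclusions at maximizing atoms gives
$$M_\mu\le\hat M_\nu+3\epsilon,\qquad M_\nu\le\hat M_\mu+\pi+3\epsilon.\tag{25}$$
Add (24) and (25), let $A\to\infty$, and then let $\epsilon\to0$. This proves (21).

For (22), let $Z$ be the interpolation multiset of the surplus measure, and let $Z^+=Z\cup\{A\xi_*,A\xi_*\}$. In the corresponding application of Lemma 4, use $(\gamma_{Z^+},Z^+)$ instead.

The index of each point to the right of $A\xi_*$ rises by two. At the remaining points, $\hat\theta\le\hat\theta(aA)\le-cA\Lambda$. Hence (6) and (7) still hold with $\varphi$ lowered by $2\pi$. The maximizing atoms of the surplus measure lie to the right of $A\xi_*$, so (R) transfers the conclusion to them. One of the inequalities in (25) improves by $2\pi$, which proves (22).

**Step 3: Local test functions.** Take a short interval $[a,b]$ around $\xi_0$, with $a>\xi_*$ in part 2. Normalize $\Phi(\xi_0)=\Theta(\xi_0)$, and subtract $(\xi-\xi_0)^4$ from $\Phi$ to make the minimum strict.

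Away from $\xi_0$, lower $\Phi$ as follows. On the right, let its slope fall to zero at $b$. On the left, steepen it until its value is negative, and let its slope fall to zero at $a$. We can arrange that $\Phi(a)<0$ and $\Phi'=(\xi-a)(b-\xi)\chi$, with $\chi\in C^1$ positive.

Approximate $\chi$ in $C^1$ by polynomials and adjust the constants of integration. This produces test polynomials as in Step 2 that converge to $\Phi$ in $C^2$. By lower semicontinuity, their contact sets shrink to $\xi_0$. Parts 1 and 2 now follow from (21) and (22).

Finally, suppose that $\Theta$ is constant on some $[a,b]\subset(\xi_*,1)$. Take $\Psi'=C(\xi-a)(b-\xi)$ and $\Psi(b)=\Theta(b)$, with $C$ so large that $\Psi(a)<0$. Then $\mathcal C=\{b\}$ and $\mathcal L\Psi(b)=0$, which contradicts (22). ∎
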